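# The Computational Price of Safe Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Kveton (2021) proposed to collect data with a *safe optimal design*, the logging policy that minimizes the largest prediction variance while earning an $\alpha$ fraction of the reward of a production policy. Their linear model is motivated by combinatorial action sets, but their algorithm enumerates the actions. We determine how closely a polynomial-time method can approach their optimum when an action consists of a layout and a setting of binary factors. Without the safety constraint, an approximation ratio of $\pi/2$ is attainable. With it, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the best ratio is
$$\frac{\pi}{4}\Big(\ln\frac1{1-\alpha}+\ln\ln\frac1{1-\alpha}\Big)+O(1)\qquad\text{as }\alpha\to1 .$$
The upper bound comes from a semidefinite rounding that preserves expected reward exactly. The lower bound holds for a deterministic production policy, with or without side information. When factors may have many levels, no ratio below $1/(1-\alpha)$ is attainable, even if a nearly optimal unconstrained design is supplied. Mixing that design with the production policy is then essentially the best efficient method.

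## 1. Introduction

Online platforms evaluate new policies on logged data, and they limit the reward that may be lost while the data are collected. The usual approach reserves a small share of the traffic for exploration. Zhu and Kveton (2021) showed that this mixture can be statistically wasteful. They replaced it by a G-optimal design under a safety constraint, which they compute by water-filling in the tabular model and by a Frank–Wolfe method in the linear model.

Applying this approach to pages or slates raises two difficulties:

- **Challenge 1. Number of Actions:** A page with $\ell$ optional components has $2^\ell$ versions. Features make the estimation problem small, but the design problem still has one variable per action.
- **Challenge 2. Biased Factors:** Without a safety constraint, second moments are all that matter, and semidefinite rounding reproduces them up to a constant. A safe policy must also control first moments. It may have to use different components at very different, very small frequencies.

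Mixing avoids the second difficulty, at the cost of a factor up to $1/(1-\alpha)$ in variance. We therefore ask *how much of the advantage of safe optimal design over mixing can be obtained in polynomial time*.

### 1.1 Main Contributions

Throughout, we write
$$\varepsilon=1-\alpha,\qquad L=\ln(1/\varepsilon),\qquad \mathcal L=L+\ln L .$$

- **Efficient Safe Design:** For binary factors and $\alpha\ge0.95$, we give a safe policy whose variance is within a factor $\frac\pi4(\mathcal L+18)$ of the safe optimum (Theorem 3). Mixing can be off by a factor of order $1/\varepsilon$.
- **Matching Lower Bound:** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method has a ratio below $\frac\pi4(\mathcal L-3)$ (Theorem 4). This is our main result, and it locates the threshold up to an additive constant.
- **Optimality of Mixing for Slates:** With many levels per factor, every ratio below $1/\varepsilon$ is ruled out, even when a nearly optimal unconstrained design is part of the input (Theorem 8).

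### 1.2 Additional Related Works

**Safety in Learning:** Wan et al. (2022) and Mukherjee et al. (2024) design safe logging policies for policy evaluation. Wu et al. (2016) and Yang et al. (2022) prove regret lower bounds for conservative bandits. Those bounds are statistical. Ours concern instances where a good safe policy exists and is hard to find.

**Complexity of Optimal Design:** Nikolov et al. (2019) and Bansal and Xu (2026) prove hardness for choosing a subset of explicitly listed points. There the difficulty is integrality, whereas our designs are arbitrary distributions. For exponentially large factor spaces, Ahadi and Paynabar (2026) treat the G-criterion by integer programming. The closest algorithmic work is Pillai et al. (2024), who apply the $\pi/2$ approximation of Nesterov (1998) to D-optimal design with binary factors. They do not constrain expected reward. We know of no earlier approximation threshold for safe design.

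**Quadratic Maximization:** Briët et al. (2017), following Guruswami et al. (2016), proved that Nesterov's constant is optimal. Lemma 5 and the target gadget in Lemma 6 are their constructions. Bhaskara et al. (2012) study quadratic forms divided by support size. They give a polylogarithmic approximation for positive semidefinite forms, and evidence of super-constant hardness for general forms. Bias-preserving Gaussian rounding appears in Raghavendra and Tan (2012), and rounding at a random threshold in Trevisan (2009). Pruning a self-reduction tree is a classical device (see, e.g., Ogihara 1995). Our new ingredients are the rounding in Lemma 2, the multi-scale probe gadget in Lemma 6, and a design instance in which the losses from the two gadgets multiply.

## 2. Problem Formulation

**Notations:** Policies are denoted by $p$ and $q$, and $\pi$ is the usual constant. We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The standard normal density is $\phi$, and $\succeq$ is the semidefinite order.

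**Safe Data Collection Setup:** A *factorial action set* is specified by rational matrices $B_1,\dots,B_N$ of size $d\times(\ell+1)$, called layouts:
$$\mathcal A=\{B_i(1,x):\ i\in[N],\ x\in\{\pm1\}^\ell\}.$$
We assume that $\mathcal A$ spans $\mathbb R^d$. An explicit list of actions is the case $\ell=0$. Factors with values in $\{0,1\}$ are covered by an affine substitution, and unused factors by zero columns.

Action $a$ has expected reward $\theta^\top a$. The parameter lies in a known set
$$\Theta\subseteq\Theta_{\max}:=\{\theta:\ \theta^\top a\in[0,1]\ \ \forall a\in\mathcal A\}.$$
We consider *no side information*, meaning $\Theta=\Theta_{\max}$, and *side information*, meaning that $\Theta$ is an ellipsoid. For a distribution $p$ on $\mathcal A$, let $\mu(p)=\mathbb E_p[a]$ and $G(p)=\mathbb E_p[aa^\top]$. The two criteria of Zhu and Kveton (2021) are as follows.

- **Information Gain:** Let $g(p)=\max_{a\in\mathcal A}a^\top G(p)^{-1}a$, with $g(p)=\infty$ if $G(p)$ is singular. The unconstrained minimum of $g$ is $d$ (Kiefer and Wolfowitz 1960).
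- **Safety:** The production policy $p_0$ is given as a list of actions and probabilities. A policy $p$ is safe if
$$\theta^\top\big(\mu(p)-\alpha\mu(p_0)\big)\ge0\qquad\forall\theta\in\Theta.\tag{1}$$

**Objective:** Let $g^*$ be the minimum of $g$ over safe policies. An *efficient procedure* is a randomized polynomial-time algorithm that reads an instance and outputs one action. The law $p$ of that action is its logging policy, so exponentially large supports are allowed. The procedure has *ratio* $\rho$ if, on every instance, $p$ is safe and $g(p)\le\rho g^*$.

With $T$ unit-variance observations allocated according to $p$, the largest least-squares prediction variance is $g(p)/T$. Thus $\rho$ bounds the factor by which the experiment must be lengthened.

### 2.1 Mixing Can Lose a Factor of Order $1/\varepsilon$

For any $q$, the policy $\alpha p_0+\varepsilon q$ is safe and has $g\le g(q)/\varepsilon$. This loss can occur even when the mixing weight is tuned.

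**Example 1.** Let $\mathcal A=\{(1,c,z):c\in\{0,1\},\ z\in\{\pm1\}^D\}$ with $D$ even. Let $p_0$ be uniform on $(1,0,\pm\mathbf 1)$, and take $\Theta=\Theta_{\max}$ and $\varepsilon\le1/2$. Safety at $\theta=(1,-1,0)$ limits the weight of uniform exploration to $2\varepsilon$. An action with $z\perp\mathbf 1$ then shows that $g\ge D/(2\varepsilon)$. In contrast, drawing $z$ uniformly and $c\sim\mathrm{Bernoulli}(\varepsilon)$ independently is safe and has $g=D+1/\varepsilon$.

## 3. Factorial Safe Optimal Design

Safety depends only on $\mu(p)$. We therefore solve a semidefinite relaxation and round it without changing the mean.

### 3.1 Semidefinite Relaxation

Fix $\gamma\in(0,1)$ and put $\delta=\gamma\varepsilon$. The variable $X_i$, indexed by $\{0,\dots,\ell\}$, represents $\mathbb E[\mathbb 1\{\text{layout}=i\}(1,x)(1,x)^\top]$. Define $\mu(X)=\sum_iB_iX_ie_0$ and $G(X)=\sum_iB_iX_iB_i^\top$, and consider
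$$\begin{aligned}
\mathrm P(\delta):\quad\min\ &t\\
\text{s.t. }&X_i\succeq0,\quad \operatorname{diag}X_i=w_i\mathbf 1\quad\forall i,\qquad\textstyle\sum_iw_i=1,\\
&|X_i(0,j)|\le(1-\delta)w_i\quad\forall i,\ \forall j\in[\ell],\\
&\theta^\top(\mu(X)-\alpha\mu(p_0))\ge0\quad\forall\theta\in\Theta,\\
&\begin{pmatrix}G(X)&B_i\\B_i^\top&\operatorname{Diag}(y_i)\end{pmatrix}\succeq0,\quad\mathbf 1^\top y_i\le t\quad\forall i.
\end{aligned}$$
For an ellipsoid, the safety constraint is a second-order cone constraint. The set $\Theta_{\max}$ is described by $0\le(B_i^\top\theta)_0\pm\sum_{j\ge1}|(B_i^\top\theta)_j|\le1$, so in that case linear programming duality gives a formulation of polynomial size.

**Lemma 1.** *The optimal value of $\mathrm P(\delta)$ is at most $\frac\pi2\,g^*/(1-\gamma)$. At every feasible point, $G(X)$ is invertible and $a^\top G(X)^{-1}a\le t$ for all $a\in\mathcal A$.*

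The proof is in Appendix A.

### 3.2 Mean-Preserving Rounding

Given an optimal solution, the logging policy $p_e$ draws an action in three steps.

**Step 1. Choose a Layout:** Draw $i$ with probability $w_i$, and write
$$X_i/w_i=\begin{pmatrix}1&m^\top\\m&mm^\top+C\end{pmatrix}.$$
Then $C\succeq0$ and $\sigma_j^2:=C_{jj}=1-m_j^2\ge\delta$.

**Step 2. Threshold at a Random Scale:** Draw $Y\sim\mathcal N(0,C)$ and an independent $S\ge0$ with density $se^{-s^2/2}$. Set $x'_j=\operatorname{sign}(Sm_j+Y_j)$.

**Step 3. Equalize:** Let $h(s)=3/\sqrt\delta$ for $s<\sqrt\delta$ and $h(s)=1/s$ otherwise. Define
$$\kappa_j=\int_0^\infty s\,h(s)\,\frac2{\sigma_j}\phi(s/\sigma_j)\,ds.$$
Independently for each $j$, set $x_j=x_j'$ with probability $1/\kappa_j$, and otherwise let $x_j$ be a fresh sign with mean $m_j$. Output $B_i(1,x)$.

**Lemma 2.** *We have $\kappa_j\ge1$. Given the layout, $\mathbb E[x]=m$ and $\operatorname{Cov}(x)\succeq C/Q$, where $Q=\frac12\ln(1/\delta)+5$.*

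The proof is in Appendix B.

**Theorem 3.** *For every $\alpha\in[0,1)$ and $\gamma\in(0,1)$, the policy $p_e$ is safe and*
$$g(p_e)\le\frac\pi4\cdot\frac{\ln(1/(\gamma\varepsilon))+10}{1-\gamma}\;g^*.$$
*For $\alpha\ge0.95$ and $\gamma=1/L$, the ratio is less than $\frac\pi4(\mathcal L+18)$.*

*Proof.* Lemma 2 gives $\mu(p_e)=\mu(X)$, so $p_e$ is safe. Since $Q\ge1$, it also shows that the second moment of $(1,x)$ in layout $i$ dominates $X_i/(Qw_i)$. Hence $G(p_e)\succeq G(X)/Q$, and Lemma 1 gives the first bound. For $\gamma=1/L$, the fraction equals $\mathcal L+10+(\mathcal L+10)/(L-1)$. The last term is below $8$ because $L>2.99$. ∎

**Remark 1 (Finite Precision).** As is customary, we treat semidefinite solutions and Gaussian samples as exact. With polynomially many bits, the errors in $\mu$ and $G$ are exponentially small, so (1) fails by at most $\chi\max_a\theta^\top a$ for an exponentially small $\chi$. The policy $q$ that draws the layout and factors uniformly earns at least $\max_a\theta^\top a/(2N)$. Following $\alpha p_0+\varepsilon q$ with probability $2N\chi/\varepsilon$ therefore restores exact safety at negligible cost.

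**Remark 2 (The Unconstrained Problem).** Without safety, standard arguments give ratio $\pi/2$. Maximize $\ln\det G(X)$ under the first line of constraints. First-order optimality gives $a^\top G(X)^{-1}a\le d$ for all actions, and hyperplane rounding yields $G(p)\succeq\frac2\pi G(X)$ (Nesterov 1998). The growing ratio in the next section is thus caused by safety.

## 4. A Matching Lower Bound

**Theorem 4.** *Fix a rational $\alpha\in[0.95,1)$ and $\rho<\frac\pi4(\mathcal L-3)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient procedure has ratio $\rho$ on factorial action sets. This holds for deterministic $p_0$, both with no side information and with ellipsoidal side information.*

**Remark 3 (Source of the Constant).** A procedure loses a factor of about $\mathcal L/2$ because it cannot find the actions that give the most information per unit of lost reward. It loses a further $\pi/2$ because it cannot tell where the actions that are hardest to predict lie.

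**Remark 4 (Adaptivity).** The proof uses the procedure's safety at only one parameter, which the reduction knows. The reduction can therefore simulate a polynomial-time adaptive experiment and output the action of a uniformly random round. The bound thus extends to adaptive experiments that are safe in expected total reward and are judged by their expected design matrix per round.

### 4.1 Hard Instances

For a finite set $V$, equip $(\mathbb R^R)^V$ with the inner product $\langle b,b'\rangle=\mathbb E_v[b_v^\top b'_v]$, where $v$ is uniform. Denote its norm by $\|\cdot\|$, and the usual norms on $\mathbb R^R$ by $|\cdot|_2$ and $|\cdot|_\infty$.

**Lemma 5** (implicit in Briët et al. 2017). *For every $\zeta\in(0,1)$ there are an integer $R$ and a polynomial-time map from Boolean formulas $\psi$ to rational subspaces $\mathcal E\subseteq(\mathbb R^R)^V$ such that:*

1. *If $\psi$ is satisfiable, then $\mathcal E$ contains $b^\star=(e_{\sigma(v)})_{v\in V}$ for some $\sigma:V\to[R]$.*
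2. *Otherwise, $\mathbb E_v|b_v|_\infty\le\zeta\|b\|$ for all $b\in\mathcal E$.*

A proof is included in Appendix C. For an integer $n\ge2$, put
$$H=\sum_{u=2}^n\frac1u,\qquad\Lambda=\sum_{u=2}^n\frac1u\Big(1-\frac1u\Big),\qquad\Gamma=\frac{\Lambda^2}{2H}.$$

**Lemma 6.** *Fix $n\ge2$ and $\chi\in(0,1)$. From a formula $\psi$ one can compute in polynomial time two rational linear maps, a target $T:\{\pm1\}^J\to\mathbb R^D$ and a probe $(c,F):\{0,1\}^{J'}\to[0,1]\times\mathbb R^D$, such that:*

1. *Always, $\|T(x)\|^2\le1$ and $\|F(x)\|^2\le1/2$.*
2. *If $\psi$ is satisfiable, then $\max_x\|T(x)\|=1$, and some $x^\star$ has $c(x^\star)=H/n$ and $\|F(x^\star)\|^2=\Gamma c(x^\star)$.*
3. *Otherwise, $\|T(x)\|^2\le2/\pi+\chi$ and $\|F(x)\|^2\le c(x)+\chi$ for all $x$.*

*Proof Sketch.* The probe compares $b\in\mathcal E$ with random bit strings at each of the biases $1/2,1/3,\dots,1/n$. For $b=b^\star$, the large values have nearly the same height at every bias, so one set of factors captures almost all of the variance. If $b$ has no large coordinates, the values are nearly Gaussian with scale about $u^{-1/2}$ at bias $1/u$. A single threshold then benefits from only a bounded range of scales. The complete proof is in Appendix D.

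We place these gadgets in $k$ blocks of dimension $D$, a power of two. Index coordinates by bit strings, and let $\mathcal U$ be the group of the $2D^2$ matrices $e_i\mapsto\pm(-1)^{s\cdot i}e_{i\oplus t}$. Averaging over the sign, $s$ and $t$ shows that a uniform $U\in\mathcal U$ satisfies
$$\mathbb E[Uz]=0,\qquad\mathbb E[Uzz^\top U^\top]=\|z\|^2I/D.\tag2$$
Let $\iota_j:\mathbb R^D\to\mathbb R^{kD}$ be the inclusion of block $j$. Call an action set *symmetric* if:

- every action has the form $(1,c,z)$, where $c\in[0,1]$, $\|z\|\le1$, and $z$ lies in a single block;
- it contains $a_0=(1,0,0)$ and the actions $(1,1,\frac12\iota_je_1)$ for $j\in[k]$;
- it is closed under applying any $U\in\mathcal U$ within the block of $z$.

Such a set spans $\mathbb R^{2+kD}$. The production policy always plays $a_0$.

For $\eta\in(0,1/10]$, let $\theta_\eta=\frac14(1+\eta,-1,0)$. We allow any $\Theta$ with $\theta_\eta\in\Theta\subseteq\Theta_{\max}$. This includes $\Theta_{\max}$ and the ball of radius $\eta/8$ about $\theta_\eta$. For the ball, halving the features and doubling the parameters also meets the unit-norm conventions of Zhu and Kveton (2021).

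Write $z^{(j)}$ for block $j$ of $z$, and define
$$r_j=\max_{a\in\mathcal A}\|z^{(j)}\|^2,\qquad\tau_j(p)=\mathbb E_p\|z^{(j)}\|^2 .$$

**Lemma 7.** *On a symmetric action set, the following hold.*

1. *Every safe $p$ has $\mathbb E_p[c]\le(1+\eta)\varepsilon$.*
2. *Every $p$ has $g(p)\ge Dr_j/\tau_j(p)$ for all $j$.*
3. *Suppose that $p$ applies an independent uniform $U\in\mathcal U$ to a random action. Then*
$$g(p)\le1+\frac1{\operatorname{Var}_p(c)}+\max_j\frac{Dr_j}{\tau_j(p)},$$
*and $p$ is safe if $\mathbb E_p[c]\le\varepsilon$.*

The proof is in Appendix E.

Call an action a *witness* if $\|z\|^2>c+\eta\varepsilon$. Since $\|z\|\le1$, Lemma 7(1) implies that every safe $p$ satisfies
$$p(\text{witnesses})<\eta\varepsilon\quad\Longrightarrow\quad\sum_j\tau_j(p)\le(1+3\eta)\varepsilon.\tag3$$

### 4.2 Proof of Theorem 4

Assume that a procedure of ratio $\rho$ exists. We use it to decide satisfiability for formulas that have at most one solution.

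**Parameters:** Let $n=\lfloor L/(2\varepsilon)\rfloor$. Then $H\ge\ln(n+1)-1\ge\mathcal L-1.7$ and $\Lambda\ge H-0.65$. Since $L>2.99$,
$$\Gamma\ge\frac{H-1.3}2\ge\frac{\mathcal L-3}2,\qquad c^\star:=\frac Hn\ge\frac{2\varepsilon(\mathcal L-1.7)}{L}\ge\frac32\varepsilon.$$
In particular, $\rho<\frac\pi2\Gamma$. Choose an integer $k\ge10$ so large that $\eta=1/k$ satisfies
$$\rho\,(2/\pi+3\eta)(1+4\eta)<\Gamma.\tag4$$

**The Instance:** Given formulas $\psi_0,\psi_1,\dots,\psi_k$, apply Lemma 6 with $\chi=\eta\varepsilon$. Take the probe $(c,F)$ of $\psi_0$ and the target $T_j$ of $\psi_j$ for each $j\ge1$. Pad with zeros to a common power of two $D\ge3\Gamma/\varepsilon$. The actions are $a_0$ and
$$(1,c(x),\iota_jUF(x)),\qquad(1,1,\iota_jUT_j(x)),\qquad(1,1,\tfrac12\iota_jUe_1),$$
over all $j$, $U$ and $x$. This is a symmetric factorial action set with $O(kD^2)$ layouts. Only a probe action can be a witness. By Lemma 6(3), a witness exists only if $\psi_0$ is satisfiable.

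**A Good Safe Design:** Suppose that $\psi_0$ is satisfiable and that at most one of $\psi_1,\dots,\psi_k$ is. Then $r_j=1$ if $\psi_j$ is satisfiable. Otherwise $r_j\le2/\pi+\eta$, because $1/2<2/\pi$. Hence $\sum_jr_j\le k(2/\pi+2\eta)$.

Consider the policy that plays $a_0$ with probability $1-\varepsilon/c^\star$. Otherwise, it draws $j$ with probability proportional to $r_j$ and plays $(1,c^\star,\iota_jUF(x^\star))$ for a uniform $U$. This policy has
$$\mathbb E[c]=\varepsilon,\qquad\operatorname{Var}(c)=\varepsilon(c^\star-\varepsilon)\ge\frac{\varepsilon^2}2,\qquad\tau_j=\frac{\varepsilon\Gamma r_j}{\sum_ir_i}.$$
By Lemma 7(3) and the choice of $D$,
$$g^*\le\frac3{\varepsilon^2}+\frac{kD(2/\pi+2\eta)}{\varepsilon\Gamma}\le\frac{kD(2/\pi+3\eta)}{\varepsilon\Gamma}.$$
By (4), the procedure's policy $p$ has $g(p)<kD/((1+4\eta)\varepsilon)$. Lemma 7(2) now gives, for $j\ge1$,
$$\psi_j\text{ is satisfiable}\quad\Longrightarrow\quad\tau_j(p)>(1+4\eta)\varepsilon/k.\tag5$$

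**An Elimination Test:** Draw $M$ independent actions from the procedure. If one is a witness, report that $\psi_0$ is satisfiable. Otherwise, return an index $j$ that minimizes the sample mean of $\|z^{(j)}\|^2$.

A report of satisfiability is always correct. Under the suppositions above, the test returns the index of a satisfiable $\psi_j$ with probability $e^{-\Omega(M)}$:

- **Case 1. $p(\text{witnesses})\ge\eta\varepsilon$:** A witness is drawn except with probability at most $e^{-M\eta\varepsilon}$.
- **Case 2. $p(\text{witnesses})<\eta\varepsilon$:** By (3), some block has $\tau_j(p)\le(1+3\eta)\varepsilon/k$. By Hoeffding's inequality, all $k$ sample means are within $\eta\varepsilon/(2k)$ of their expectations, except with probability at most $2ke^{-M\eta^2\varepsilon^2/(2k^2)}$. When they are, (5) shows that a satisfiable $\psi_j$ cannot attain the minimum.

**Pruning:** Let $\psi_0$ have $\nu$ variables. Maintain a list of distinct assignment prefixes of equal length, starting from the empty prefix. At each of $\nu$ levels, replace every prefix by its two extensions. While the list has at least $k$ entries, select $k$ of them and run the test with $\psi_j$ equal to $\psi_0$ restricted to the $j$-th prefix. Accept if the test reports satisfiability, and otherwise delete the returned prefix. After the last level, accept if a surviving assignment satisfies $\psi_0$, and reject if none does.

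An unsatisfiable formula is never accepted. If $\psi_0$ has exactly one solution, then at most one prefix in each test extends to it, so the analysis of the test applies. There are at most $k\nu$ tests. With $M=O(\log\nu)$, the correct prefix is deleted with probability at most $1/3$, and in all other cases the algorithm accepts.

Valiant and Vazirani (1986) proved that a randomized polynomial-time algorithm that rejects all unsatisfiable formulas, and accepts uniquely satisfiable ones with constant probability, implies $\mathrm{NP}=\mathrm{RP}$. ∎

## 5. Application: Mixing Is Optimal for Slates

In a *slate action set*, each layout has $\ell$ slots, and each slot displays one item from an explicit list. An action's feature vector is the sum of the layout's vector and the chosen items' vectors. Maximizing a linear reward is still easy, since each slot can be optimized separately.

If a design $q$ with $g(q)\le(1+\eta_0)d$ is available, the mixture $\alpha p_0+\varepsilon q$ has ratio $(1+\eta_0)/\varepsilon$. The factor $1/\varepsilon$ cannot be reduced.

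**Theorem 8.** *Fix a rational $\alpha\in(0,1)$, $\rho<1/\varepsilon$ and $\eta_0>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient procedure has ratio $\rho$ on slate action sets, even if the input includes an explicit $q$ with $g(q)\le(1+\eta_0)d$.*

*Proof.* Choose a rational $\eta>0$ with $\eta\le\min\{1/10,\eta_0/2\}$ and $\rho(1+\eta)(1+3\eta)\varepsilon<1$. Apply Lemma 5 to a formula $\psi$ with $\zeta=\eta\varepsilon$. Let $P$ be the orthogonal projection onto $\mathcal E$, and embed $(\mathbb R^R)^V$ isometrically in $\mathbb R^D$ as in Appendix D. Take $k=1$. The actions are $a_0$ and
$$(1,1,Ue_1),\qquad(1,1,\tfrac12Ue_1),\qquad\big(1,0,UP(e_{x_v})_{v\in V}\big),$$
for $U\in\mathcal U$ and $x\in[R]^V$. This is a symmetric slate action set with one slot per $v$, and $r_1=1$.

Let $q$ play $a_0$ with probability $\eta$, and $(1,1,Ue_1)$ with uniform $U$ otherwise. By Lemma 7(3), $g(q)\le(1+2\eta)d$ once $D$ is padded beyond a constant.

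If $\psi$ is unsatisfiable, every unit $b\in\mathcal E$ has $\langle b,(e_{x_v})_v\rangle\le\zeta$. Thus $\|P(e_{x_v})_v\|\le\zeta$, and no witness exists.

If $\psi$ is satisfiable, play $(1,0,Ub^\star)$ with probability $\alpha$ and $(1,1,Ue_1)$ otherwise. Lemma 7(3) gives $g^*\le1+1/(\alpha\varepsilon)+D\le(1+\eta)D$ for large $D$. By Lemma 7(2), the procedure's policy has
$$\tau_1(p)\ge\frac1{\rho(1+\eta)}>(1+3\eta)\varepsilon.$$
By (3), it outputs a witness with probability at least $\eta\varepsilon$. A constant number of draws then places SAT in RP. ∎

## 6. Conclusions

With binary factors, a polynomial-time method can reduce the loss of mixing from order $1/\varepsilon$ to $\frac\pi4\mathcal L+O(1)$, and it can go no further unless $\mathrm{NP}=\mathrm{RP}$. For general slates, the worst-case guarantee of mixing cannot be improved. These are worst-case statements, and the factorial lower bound is informative mainly when $\alpha$ is close to one. Our hard instances use polynomially many layouts. Whether the same threshold holds for a single layout remains open.

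## References

- Ahadi, P., K. Paynabar. 2026. Exact evaluation and optimization of the G-criterion for categorical experimental design: An integer programming approach. arXiv:2612.02634.
- Bansal, N., Y. Xu. 2026. Hardness of A/E-design under partition constraints. arXiv:2608.05468.
- Bhaskara, A., M. Charikar, R. Manokaran, A. Vijayaraghavan. 2012. On quadratic programming with a ratio objective. *ICALP*. arXiv:1101.1710.
- Briët, J., O. Regev, R. Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13. arXiv:1412.4413.
- Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38.
- Guruswami, V., P. Raghavendra, R. Saket, Y. Wu. 2016. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms* 12.
- Kiefer, J., J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
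- Mukherjee, S., J. Hanna, R. Nowak. 2024. SaVeR: Optimal data collection strategy for safe policy evaluation in tabular MDP. *ICML*.
- Nesterov, Y. 1998. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9.
- Nikolov, A., M. Singh, U. Tantipongpipat. 2019. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
- Ogihara, M. 1995. Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24.
- Pillai, A., G. Ponte, M. Fampa, J. Lee, M. Singh, W. Xie. 2024. Computing experiment-constrained D-optimal designs. arXiv:2411.01405.
- Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Trevisan, L. 2009. Max cut and the smallest eigenvalue. *STOC*.
- Valiant, L., V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
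- Wan, R., B. Kveton, R. Song. 2022. Safe exploration for efficient policy evaluation and comparison. *ICML*.
- Wu, Y., R. Shariff, T. Lattimore, C. Szepesvári. 2016. Conservative bandits. *ICML*.
- Yang, Y., T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, S. Du. 2022. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*.
- Zhu, R., B. Kveton. 2021. Safe data collection for offline and online policy learning. arXiv:2111.04835.

# Supplementary and Proofs

## A. Proof of Lemma 1

The block constraint places the range of every $B_i$ inside the range of $G(X)$. Since the actions span $\mathbb R^d$, the matrix $G(X)$ is invertible. A Schur complement gives $B_i^\top G(X)^{-1}B_i\preceq\operatorname{Diag}(y_i)$, and evaluating both sides at $(1,x)$ proves the second claim.

For the first claim, let $p^*$ be an optimal safe policy, and represent each action by a layout and a sign vector. Put
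$$\bar p=\frac{(1-\gamma)p^*+\gamma\alpha p_0}{1-\delta}.$$
Let $q$ draw its layout as $\bar p$ does and its signs uniformly, and set $p'=(1-\delta)\bar p+\delta q$. Rewards are nonnegative, so $p'$ earns at least $(1-\gamma)\alpha+\gamma\alpha=\alpha$ times the production reward. Also, $g(p')\le g^*/(1-\gamma)$.

The moment matrices $X_i$ of $p'$ satisfy the first three lines of constraints, and $G(X)=G(p')$. Apply Fact 1 of Appendix F to $B_i^\top G(p')^{-1}B_i$. Its quadratic form is even, so we may fix the zeroth sign to $1$, and the maximum is at most $g(p')$. This gives feasible $y_i$ with $\mathbf 1^\top y_i\le\frac\pi2g(p')$. ∎

## B. Proof of Lemma 2

Put $s_0=\sqrt\delta$. The function $\frac2{\sigma_j}\phi(s/\sigma_j)$ is a density on $[0,\infty)$, and $sh(s)=1$ for $s\ge s_0$. Since $\sigma_j\ge s_0$,
$$\kappa_j-1=\frac{2}{\sigma_j\sqrt{2\pi}}\int_0^{s_0}\Big(\frac{3s}{s_0}-1\Big)e^{-s^2/(2\sigma_j^2)}ds\ge\frac{2s_0}{\sigma_j\sqrt{2\pi}}\big[3(1-e^{-1/2})-1\big]>0.$$
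Moreover,
$$\mathbb E[h(S)^2]\le\frac92+\int_{s_0}^1\frac{ds}s+\int_1^\infty e^{-s^2/2}ds\le Q.$$

**Mean:** The identity $m_j^2+\sigma_j^2=1$ gives
$$e^{-s^2/2}\phi(sm_j/\sigma_j)=\phi(s/\sigma_j).\tag6$$
With $\Phi$ the normal distribution function, integration by parts and (6) yield
$$\mathbb E[x'_j]=\int_0^\infty se^{-s^2/2}\big(2\Phi(sm_j/\sigma_j)-1\big)ds=m_j\int_0^\infty\frac2{\sigma_j}\phi(s/\sigma_j)\,ds=m_j.$$
Step 3 preserves this mean.

**Covariance:** We have $\mathbb E[Y\mid Y_j]=Y_jCe_j/\sigma_j^2$ and $\mathbb E[\operatorname{sign}(sm_j+Y_j)Y_j]=2\sigma_j\phi(sm_j/\sigma_j)$. Therefore
$$\mathbb E[x'_jY\mid S=s]=\frac2{\sigma_j}\phi(sm_j/\sigma_j)\,Ce_j.$$
By (6), $\mathbb E[x_j'h(S)Y]=\kappa_jCe_j$. Since $\mathbb E[h(S)Y]=0$, Step 3 gives $\mathbb E[(x-m)h(S)Y^\top]=C$. For any vector $v$, the Cauchy–Schwarz inequality and the independence of $S$ and $Y$ now give
$$(v^\top Cv)^2\le\operatorname{Var}(v^\top x)\;\mathbb E[h(S)^2]\;v^\top Cv.$$
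Hence $\operatorname{Cov}(x)\succeq C/Q$. ∎

## C. Proof of Lemma 5

We follow the argument of Briët et al. (2017). Put $\beta=\zeta/4$. Apply Fact 3 with soundness $s=\beta^{12}/4$ and smoothness $s'=\beta^{12}/(64t^4)$. This choice is legitimate because $t$ depends only on $s$. Let $\mathcal E$ consist of all $b$ satisfying
$$\sum_{i:f_{ev}(i)=j}b_v(i)=\sum_{i:f_{ew}(i)=j}b_w(i)\qquad\text{for all edges }e=vw\text{ and all }j.\tag7$$
A labeling that satisfies every edge gives the vector $b^\star$.

Suppose that $\psi$ is unsatisfiable and that some unit $b\in\mathcal E$ has $\mathbb E_v|b_v|_\infty>4\beta$. Let
$$V'=\{v:\ |b_v|_\infty\ge\beta,\ |b_v|_2\le1/\beta\}.$$
Vertices that fail the first condition contribute at most $\beta$ to the expectation. Those that fail the second have $|b_v|_\infty\le\beta|b_v|_2^2$, so they also contribute at most $\beta$. By Cauchy–Schwarz, $|V'|\ge4\beta^2|V|$. Thus $V'$ spans at least an $8\beta^4$ fraction of the edges.

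For $v\in V'$, define
$$A_v=\{i:|b_v(i)|\ge\beta/2\},\qquad A'_v=\{i:|b_v(i)|\ge\beta/(4t)\}.$$
Then $1\le|A_v|\le4/\beta^4$ and $|A'_v|\le16t^2/\beta^4$. Call an edge inside $V'$ *good* if $f_{ev}$ is injective on $A'_v$ at both of its endpoints. By smoothness, the edges inside $V'$ that are not good form at most a fraction $s'(16t^2/\beta^4)^2=4\beta^4$ of all edges. So at least a $4\beta^4$ fraction of the edges are good.

Take a good edge $e=vw$ and a label $i$ with $|b_v(i)|\ge\beta$, and let $j=f_{ev}(i)$. Every other label in this fiber lies outside $A_v'$, so the left side of (7) has magnitude at least $3\beta/4$. On the right side, at most one term comes from $A'_w$, and the rest total at most $\beta/4$ in magnitude. Hence some $i'\in A_w$ has $f_{ew}(i')=j$.

Label each $v\in V'$ uniformly from $A_v$. Each good edge is satisfied with probability at least $\beta^8/16$. The expected satisfied fraction is at least $\beta^{12}/4=s$, a contradiction. ∎

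## D. Proof of Lemma 6

Apply Lemma 5 with $\zeta=\chi/(3n)$, and let $P$ be the orthogonal projection onto $\mathcal E$. Both $T$ and $F$ will take values in $\mathcal E$. To bound their norms, it suffices to bound their inner products with an arbitrary $b\in\mathcal E$ with $\|b\|\le1$. Fix such a $b$, and let $Z$ be standard normal.

**Target:** There is a factor $x(v,\xi)\in\{\pm1\}$ for each $v\in V$ and $\xi\in\{\pm1\}^R$. With $\xi$ uniform, define
$$T(x)=P\big(\mathbb E_\xi[x(v,\xi)\,\xi]\big)_{v\in V}.$$
Then $\langle b,T(x)\rangle\le\mathbb E_v\mathbb E_\xi|b_v^\top\xi|\le1$. If $\psi$ is satisfiable, the choice $x(v,\xi)=\xi_{\sigma(v)}$ gives $T(x)=b^\star$. Otherwise, Fact 2 gives $\mathbb E_v\mathbb E_\xi|b_v^\top\xi|\le\sqrt{2/\pi}+\zeta$, whose square is at most $2/\pi+\chi$.

**Probe:** There is a factor $x(v,u,\omega)\in\{0,1\}$ for each $v\in V$, $u\in\{2,\dots,n\}$ and $\omega\in\{0,1\}^R$. Let $\mathbb E^{(u)}$ denote expectation when $\omega$ has independent $\mathrm{Bernoulli}(1/u)$ coordinates. Define
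$$c(x)=\frac1n\,\mathbb E_v\sum_{u=2}^n\mathbb E^{(u)}[x(v,u,\omega)],$$
$$F(x)=\frac1{\sqrt{2n}}\,P\Big(\sum_{u=2}^n\mathbb E^{(u)}\big[x(v,u,\omega)(\omega-\mathbf 1/u)\big]\Big)_{v\in V}.$$
Clearly $c(x)\in[0,1]$. Put $y=b_v^\top(\omega-\mathbf 1/u)$. Under $\mathbb E^{(u)}$, it has mean zero and variance at most $|b_v|_2^2/u$. Also,
$$\sqrt{2n}\,\langle b,F(x)\rangle=\mathbb E_v\sum_{u=2}^n\mathbb E^{(u)}[xy].\tag8$$

*Part 1.* We have $\mathbb E^{(u)}[xy]\le\mathbb E^{(u)}[y_+]=\frac12\mathbb E^{(u)}|y|\le|b_v|_2/(2\sqrt u)$. So (8) is at most $\sqrt n$, and $\|F(x)\|^2\le1/2$.

*Part 2.* Take $x^\star(v,u,\omega)=\omega_{\sigma(v)}$. Then $c(x^\star)=H/n$ and $F(x^\star)=\Lambda b^\star/\sqrt{2n}$. Thus $\|F(x^\star)\|^2=\Lambda^2/(2n)=\Gamma c(x^\star)$.

*Part 3.* For every $\lambda>0$ we have $xy\le\lambda x+(y-\lambda)_+$. Apply Fact 2 to the 1-Lipschitz function $(\cdot-\lambda)_+$. Increasing the Gaussian's variance can only increase its expectation, so
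$$\mathbb E^{(u)}(y-\lambda)_+\le\mathbb E\big(|b_v|_2Z/\sqrt u-\lambda\big)_++|b_v|_\infty.$$
For any real $r$, the quantity $(r/\sqrt u-\lambda)_+$ is nonincreasing in $u$. Therefore
$$\sum_{u=2}^n(r/\sqrt u-\lambda)_+\le\int_0^\infty(r/\sqrt u-\lambda)_+\,du=\frac{r_+^2}\lambda.$$
Use this with $r=|b_v|_2Z$. Since $\mathbb E[Z_+^2]=1/2$ and $\mathbb E_v|b_v|_\infty\le\zeta$, the expression (8) is at most
$$\lambda nc(x)+\frac1{2\lambda}+n\zeta.$$
The infimum over $\lambda$ is $\sqrt{2nc(x)}+n\zeta$. Hence $\|F(x)\|\le\sqrt{c(x)}+\chi/3$, and $\|F(x)\|^2\le c(x)+\chi$.

**Encoding:** The numbers $R$ and $n$ are constants, so there are $O(|V|)$ factors. The matrix $P$ is rational and computable in polynomial time. Passing to the standard Euclidean norm leaves only the scalars $1/\sqrt{|V|}$ and $1/\sqrt{2n|V|}$ to be realized. To divide a vector by $\sqrt K$ up to isometry, repeat it $K$ times and divide by $K$. This gives rational maps into $\mathbb R^D$ with $D$ polynomial. ∎

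## E. Proof of Lemma 7

*Part 1.* Safety at $\theta_\eta$ reads $1+\eta-\mathbb E_p[c]\ge\alpha(1+\eta)$.

*Part 2.* We may assume that $G(p)$ is invertible. Let $G_j$ be its principal submatrix on block $j$, whose trace is $\tau_j(p)$. In the formula
$$a^\top G(p)^{-1}a=\sup_\theta\{2\theta^\top a-\theta^\top G(p)\theta\},$$
restrict $\theta$ to block $j$. This gives $a^\top G(p)^{-1}a\ge z^{(j)\top}G_j^{-1}z^{(j)}$. Average over the $\mathcal U$-orbit of an action that attains $r_j$. By (2) and Cauchy–Schwarz,
$$g(p)\ge\frac{r_j}D\operatorname{tr}G_j^{-1}\ge\frac{Dr_j}{\tau_j(p)}.$$

*Part 3.* By (2), $\mathbb E_p[z\mid c]=0$. Since $z$ lies in a single block, the covariance of $(c,z)$ is block diagonal, with blocks $\operatorname{Var}_p(c)$ and $\tau_j(p)I/D$. If one of these vanishes, the bound is trivial. Otherwise, an action in block $j$ has
$$a^\top G(p)^{-1}a=1+\frac{(c-\mathbb E_p[c])^2}{\operatorname{Var}_p(c)}+\frac{D\|z\|^2}{\tau_j(p)},$$
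which gives the bound. If $\mathbb E_p[c]\le\varepsilon$, then
$$\mu(p)-\alpha a_0=(\varepsilon-\mathbb E_p[c])\,a_0+\mathbb E_p[c]\,(1,1,0).$$
The vector $(1,1,0)$ is the average of the actions $(1,1,\pm\frac12\iota_1e_1)$. So the right side is a nonnegative combination of actions, and (1) holds on all of $\Theta_{\max}$. ∎

## F. Auxiliary Results

**Fact 1** (Nesterov 1998, in dual form). For every positive semidefinite matrix $A$ there is a vector $y$ with $A\preceq\operatorname{Diag}(y)$ and $\mathbf 1^\top y\le\frac\pi2\max_{x}x^\top Ax$, where $x$ ranges over sign vectors.

**Fact 2** (Goldstein 2010). Let $W_1,\dots,W_R$ be independent and centered, with total variance $\sigma^2>0$. For standard normal $Z$ and every 1-Lipschitz $f$,
$$\Big|\mathbb Ef\Big(\sum_iW_i\Big)-\mathbb Ef(\sigma Z)\Big|\le\frac{\sum_i\mathbb E|W_i|^3}{\sigma^2}.$$
In Appendix D we have $|W_i|\le|b_v|_\infty$, so the right side is at most $|b_v|_\infty$.

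**Fact 3** (Smooth Label Cover; Guruswami et al. 2016, as stated in Theorem 2.1 of arXiv:1412.4413). For all $s,s'>0$ there are integers $R$, $R'$ and $t=t(s)$ with the following property. A formula can be mapped in polynomial time to a regular graph on a vertex set $V$, with a map $f_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $\sigma:V\to[R]$ satisfies $e=vw$ if $f_{ev}(\sigma(v))=f_{ew}(\sigma(w))$. Moreover:

- If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than an $s$ fraction of the edges.
- For every $v$ and $i\ne i'$, at most an $s'$ fraction of the edges at $v$ have $f_{ev}(i)=f_{ev}(i')$.
- Every fiber of every $f_{ev}$ has at most $t$ elements.
- Any set containing a $\lambda$ fraction of the vertices spans at least a $\lambda^2/2$ fraction of the edges.
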